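# The Number of Stages of Successive Convexification in Poisson Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Successive convexification matches a deformable template by replacing each cost surface with its lower convex hull, solving a linear program (LP), shrinking the trust regions, and repeating. We ask how many stages it needs when, at each site, $k$ wrong labels on average are cheaper than the true one. We answer this in a Poisson clutter model, for ball-shaped trust regions in $d$ dimensions and displacement fields of small total variation, in the limit of many sites and strong smoothing. Each LP then moves almost every site straight toward its true match. If no trust region center moves farther than the LP solution does, then for large $k$ a match near the edge of the search window takes asymptotically $k/d$ stages. This number is necessary and sufficient for every cost law in the model. If the centers are extrapolated beyond the LP solution, $O(\log k)$ stages identify the true match at any prescribed fraction of the sites below one.

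**Index Terms**—Matching, linear programming, successive relaxation, trust regions, random convex hulls.

## 1 Introduction

Deformable matching assigns a displacement to every site of a template so that matching costs are low and neighbors move alike. Jiang, Drew, and Li [1] proposed a compact relaxation in which each cost surface is replaced by its lower convex hull. Neighbors then interact only through the $d$ coordinates of their displacements. Since one such relaxation is crude, their scheme, SC-LP, shrinks a trust region at every site and convexifies the original costs again. Later matching methods adopted this procedure [2], [3]. The guarantee in [1] is that the later stages do no harm. It does not say that they help, or how fast the regions may shrink.

The main alternative is a single, larger relaxation in which neighbors interact through more statistics of their label weights [4], [5]. An inequality of Dyer, Frieze, and McDiarmid [6] limits this approach in clutter. Suppose that $L$ labels have independent uniform costs on $[0,1]$. The cheapest weights that reproduce $m$ given linear statistics of the uniform weights then have expected cost at most $(m+1)/L$. A true label with $k$ cheaper rivals on average has expected cost $k/L$. Thus, if all sites share $m<k-1$ statistics, a fractional solution with no smoothing penalty is cheaper on average than the true match.

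Other guarantees concern different algorithms. Logarithmic approximation ratios for metric labeling [7] use LPs that couple neighbors through the whole label set. Recovery theorems for joint object matching [8], [9] concern corrupted pairwise permutations. The method called successive convexification in optimal control [10] uses local linearization and converges to stationary points. We know of no earlier recovery theorem or stage count for reconvexified lower hulls in clutter.

This paper gives both, in the model and limit of Section 2. The results are as follows.

- Shrinking to the largest ball centered at the LP solution, with a cap on the step, recovers the displacement field for every $k$ (Proposition 4).
- Among rules that keep the true match and never move the center farther than the LP solution, the optimal number of stages for a match near the edge of the window is asymptotically $k/d$ (Proposition 5). The product of stages and coordinates is therefore about $k$, the same as the bound on coordinates for a single relaxation.
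- Extrapolating the center reduces the number of stages to $O(\log k)$, with the same LP at each stage (Proposition 6).

The constant $1/d$ comes from an identity. Clutter makes the expected lower hull a bowl, and the true match pulls the minimum away from the center. The curvature of the bowl and the pull both depend on the cost law. For a match on the rim, their ratio does not.

The closest earlier idea is mean shift [11], which repeatedly recenters a window at the centroid of its contents. Our curvature calculation uses a Poisson perturbation formula of Margulis–Russo type [12], and our averaging argument uses standard bracketing [13]. We prove the versions that we need.

## 2 Successive Convexification in Clutter

Labels are displacement vectors in $\mathbb R^d$, where $d=2$ for images. The search window is the unit ball $B(0,1)$, of volume $V$. Balls are Euclidean and open unless stated otherwise. The *depth* of a point in a region is its distance from the complement. The template is any connected graph with $n$ sites and edge set $\mathcal N$, and

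$$\mathrm{TV}(f)=\sum_{\{p,q\}\in\mathcal N}\|f_p-f_q\|_1 .$$

A *candidate* is a pair $(y,c)$ of a label and its cost. The wrong candidates, or *decoys*, at a site form a Poisson process on $\mathbb R^d\times[0,\infty)$ with intensity $dy\,d\Lambda(c)$. The cost law $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$. We assume that $c^{1/a}\le\Lambda(c)\le c^a$ for some $a\ge1$ and all large $c$. Independent uniform costs on a fine pixel grid correspond, after rescaling, to $\Lambda(c)=c$.

Site $s$ also has a true candidate $(t_s,c_s^*)$. The field $t$ is deterministic and unknown, and

$$\Pr(c_s^*>c)=e^{-A\Lambda(c)},\qquad A=V/k,\quad k\ge1 .$$

Thus the true candidate is as good as the best decoy in a fraction $1/k$ of the window. The expected number of cheaper decoys in the window is $V\,\mathbb E\Lambda(c_s^*)=k$. All decoy processes and true costs are independent.

At each stage, site $s$ has a trust region $B(z_s,R_s)$, initially the whole window. Let $\breve c_s(f)$ be the lower convex hull of its candidates in that region. This is the infimum of $\sum_j\xi_jc_j$ over finite convex combinations with $\sum_j\xi_jy_j=f$. The stage solves the LP of [1],

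$$\min_f\ \sum_s\breve c_s(f_s)+\lambda\,\mathrm{TV}(f). \tag{1}$$

We allow any measurable solution within an additive $1$ of the infimum, so finitely many labels suffice.

A *rule* specifies, for each stage, a Lipschitz map $(z,R,f)\mapsto(z',R')$ that is applied at every site. We require $B(z',R')\subseteq B(z,R)$, and that $R'/R$ be bounded below by a positive constant.

The *large-template limit* keeps $d$, $\Lambda$, $k$, the rule, and the number of stages fixed, while

$$n\to\infty,\qquad \lambda\to\infty,\qquad \lambda\,\mathrm{TV}(t)=o(n). \tag{2}$$

**Example 1 (Piecewise smooth motion).** Sample a piecewise smooth displacement field, with discontinuities along finitely many smooth curves, on a triangulated $\sqrt n\times\sqrt n$ grid. Then $\mathrm{TV}(t)=O(\sqrt n)$, and $\lambda=n^{1/4}$ satisfies (2).

### 2.1 Lower Hulls of Random Candidates

Fix $r>0$ and tile space with cubes of side $r/(3\sqrt d)$. For an open convex set $U\subseteq B(0,2)$, take the cheapest decoy cost in each cube contained in $U$, and let $M$ be the largest of these costs. Put $M'=M(1+4/r)$.

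The variable $M$ is largest when $U=B(0,2)$. Even then $\Pr(M>c)\le Ce^{-\Lambda(c)/C}$, with $C$ depending on $d$ and $r$. Hence $M$ and $\Lambda(M')$ have finite moments of all orders.

**Property 1.** *Let $g$ be the lower hull of any set of candidates with labels in $B(0,2)$ that includes the decoys in $U$. Let $f$ have depth at least $2r$ in $U$.*

1. *We have $0\le g(f)\le M$, and every supporting plane at $f$ has slope at most $M/r$.*
2. *Deleting the candidates of cost above $M'$ does not change $g(f)$.*
3. *Moving one additional candidate by $\delta$ within $B(0,2)$ changes $g(f)$ by at most $M\delta/r$.*

**Proof.** Take a point of depth at least $r$. The $2^d$ cubes diagonally adjacent to its own cube lie in $U$, and their cheapest decoys contain it in their convex hull. So $0\le g\le M$ within distance $r$ of $f$, which proves the first statement.

The same bounds hold after the deletion. A supporting plane at $f$ of the reduced hull is therefore at most $M'$ on $B(0,2)$, and so lies below the deleted candidates. This proves the second statement.

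Finally, a supporting plane lowered by $M\delta/r$ lies below the moved candidate. Applying this in both directions proves the third. □

These bounds justify all uses of dominated convergence below. They also show that, inside a ball, the hull of its decoys and finitely many further candidates is locally polyhedral. A fixed sphere almost surely contains no decoy. Hence, at fixed parameter values, such a hull is almost surely continuous in the ball, the interior point $f$, and the label of an added candidate.

Write $b$ for the hull of the decoys in a ball, and $b^{y,c}$ for the hull after $(y,c)$ is added.

**Property 2.** *Fix $f$ in the ball and $y\ne f$. Almost surely, $b$ and all the functions $b^{y,c}$ are differentiable at $f$. If $\ell$ is the tangent plane of $b$ at $f$, then*

$$\langle\nabla b(f)-\nabla b^{y,c}(f),\,y-f\rangle$$

*is zero for $c\ge\ell(y)$ and positive for $c<\ell(y)$.*

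**Proof.** Differentiability can fail only in the convex hull of at most $d$ candidate labels. Almost surely no such set contains $f$.

If $c\ge\ell(y)$, then $\ell$ still supports the new hull at $f$, and the gradients agree. Otherwise let $\ell'$ be the new tangent plane, and take an optimal representation

$$f=\alpha y+(1-\alpha)w,\qquad b^{y,c}(f)=\alpha c+(1-\alpha)b(w),\qquad 0\le\alpha<1 .$$

Since $\ell'(y)\le c$ and $\ell'\le b$, we must have $\ell'(w)=b(w)\ge\ell(w)$. So $\ell-\ell'$ is positive at $y$ and nonpositive at $w$. The vector $y-w$ is a positive multiple of $y-f$, which gives the claim. □

### 2.2 The Direction of One Stage

For $t,f\in B(z,R)\subseteq B(0,1)$, define the expected hull

$$\Phi(z,R,t;f)=\mathbb E\,b^{t,c^*}(f).$$

It is continuous in all its arguments by Section 2.1.

**Proposition 1.** *The function $\Phi(z,R,t;\cdot)$ has a unique minimizer $\hat f(z,R,t)$, which is continuous in $(z,R,t)$. It lies on the segment $[z,t]$, and it differs from $z$ unless $t=z$.*

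**Proof.** We first show strict convexity. Fix a segment in the ball, with half-length $h$, and a cost $c_0$ with $\Lambda(c_0)>0$. Choose $c_1>4c_0/h$. With positive probability, both of the following hold:

- There are $d+1$ decoys of cost at most $c_0$ that lie within $h/2$ of the midpoint and contain it in their convex hull.
- All other candidates in the ball, including the true one, cost more than $c_1$.

On this event the hull is at most $c_0$ at the midpoint. Any representation of an endpoint puts weight at least $h/4$ on the other candidates, so it costs more than $c_0$. Taking expectations gives strict convexity.

Translate so that $z=0$, and write $t=\tau e$ with $|e|=1$. Let $\Phi(x)$ and $F_R(x)$ be the expected hulls at $xe$ with and without the true candidate. Both hulls are symmetric about this axis in distribution. By convexity, a minimizer along the axis is therefore the global minimizer. If $\tau=0$, it is the center.

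Let $\tau>0$. The function $F_R$ is even, convex, and differentiable. For $x>\tau$, Property 2 gives $\Phi'(x)\ge F_R'(x)\ge0$.

At $x=0$, Property 2 gives $\Phi'(0)\le F_R'(0)=0$, strictly if $\Pr(c^*<\ell(t))>0$. This probability is positive. Indeed, with positive probability all decoys in the ball cost more than $c_0+1$. Given this, $\ell(t)\ge\ell(0)>c_0$ with probability at least $1/2$, by symmetry. Independently, $c^*\le c_0$ with positive probability.

Hence the minimizer lies in $(0,\tau]$. Its continuity follows from uniqueness, the continuity of $\Phi$, and its location on $[z,t]$. □

We write $x(R,\tau)=|\hat f-z|$ for the step length when $|t-z|=\tau$.

### 2.3 The Length of One Stage

For the ball $B(0,R)$, define the *gain* and the *pull* at $f$ from a unit of candidate intensity placed at $y$:

$$\Gamma_R(f,y)=\mathbb E\int\big(b(f)-b^{y,c}(f)\big)\,d\Lambda(c),$$

$$p_R(f,y)=\mathbb E\int\big(\nabla b(f)-\nabla b^{y,c}(f)\big)\,d\Lambda(c).$$

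We allow $|y|<2$, and require $y\ne f$ in the second formula. Both integrands vanish for $c>M'$, so both quantities are finite.

Gradients of convergent convex functions converge wherever the limit is differentiable. Properties 1 and 2 therefore show that $p_R(f,y)$ is jointly continuous in $(R,f,y)$, and that it is the gradient of $\Gamma_R$ in $f$. By symmetry,

$$p_R(0,\tau e)=P(R,\tau)\,e$$

for a continuous scalar function $P$ on $0<\tau\le R\le1$. The positivity argument in Proposition 1 gives $P>0$. Note that $P$ does not depend on $k$.

The next property expresses the curvature of the bowl through the pull from the rim.

**Property 3.** *Fix $\varepsilon>0$. As $x\downarrow0$, uniformly for $\varepsilon\le R\le1$,*

$$F_R'(x)=\big(VR^{d-1}P(R,R)+o(1)\big)\,x . \tag{3}$$

**Proof.** Let $D=B(0,R)$ and $f=xe$, with $0\le x\le R/2$. By translation invariance, $F_R(x+\delta)$ is the expected hull at $f$ of the decoys in $D-\delta e$. Each of the balls $D$ and $D-\delta e$ consists of the lens $U=D\cap(D-\delta e)$ and a crescent $C$ of volume $O(\delta)$.

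Condition on the decoys in $U$, and apply Property 1 with $r=R/5$. Only crescent decoys of cost at most $M'$ matter. Their number is Poisson with mean $\nu=|C|\Lambda(M')$, and together they lower the hull at $f$ by at most $M$. Two or more occur with probability at most $\nu^2$. A single one occurs with density $e^{-\nu}\,dy\,d\Lambda(c)$. Hence the expected decrease due to the crescent is

$$\int_C\Gamma^U(f,y)\,dy+O(\delta^2),$$

where $\Gamma^U$ is the gain defined with the decoys in $U$.

The integrands defining $\Gamma^U$ and $\Gamma_R$ agree unless $D\setminus U$ contains a decoy of cost at most $M'$. Thus $\Gamma^U=\Gamma_R+O(\delta)$, uniformly in $y$. Subtracting the contributions of the two crescents gives

$$F_R(x+\delta)-F_R(x)=\int_D\Gamma_R(f,y)\,dy-\int_{D-\delta e}\Gamma_R(f,y)\,dy+O(\delta^2).$$

Since $\Gamma_R$ is continuous in $y$,

$$F_R'(x)=\int_{\partial D}\Gamma_R(xe,y)\,\langle y/R,e\rangle\,dS(y).$$

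This vanishes at $x=0$ and has the jointly continuous derivative

$$F_R''(x)=\int_{\partial D}\langle p_R(xe,y),e\rangle\,\langle y/R,e\rangle\,dS(y).$$

On the rim, $p_R(0,y)=P(R,R)\,y/R$. Also,

$$\int_{\partial D}\langle y/R,e\rangle^2\,dS=|\partial D|/d=VR^{d-1}.$$

So $F_R''(0)=VR^{d-1}P(R,R)$, and uniform continuity gives (3). □

**Proposition 2.** *Fix $\varepsilon>0$. As $k\to\infty$, uniformly for $\varepsilon\le\tau<R\le1$,*

$$x(R,\tau)=\frac{1+o(1)}{kR^{d-1}}\cdot\frac{P(R,\tau)}{P(R,R)} . \tag{4}$$

**Proof.** The true cost has law $Ae^{-A\Lambda(c)}d\Lambda(c)$. Only costs up to $M'$ affect the gradient, and for these $1-e^{-A\Lambda(c)}\le A\Lambda(M')$. Hence, uniformly for $0\le x\le\varepsilon/2$,

$$\Phi'(x)=F_R'(x)-A\,\langle p_R(xe,\tau e),e\rangle+O(A^2).$$

Put

$$x_0=\frac{A\,P(R,\tau)}{VR^{d-1}P(R,R)} .$$

The function $P$ is bounded above and away from zero on $\varepsilon\le\tau\le R\le1$. For fixed $\eta\in(0,1)$, equation (3) and the continuity of $p_R$ give

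$$\Phi'\big((1\pm\eta)x_0\big)=A\big(\pm\eta P(R,\tau)+o(1)\big).$$

For large $k$, the minimizer therefore lies between $(1-\eta)x_0$ and $(1+\eta)x_0$. Substituting $A=V/k$ gives (4). □

As $\tau\to R$, the cost law cancels from (4). To first order, the step is then the displacement of the centroid of the ball when a mass $A$ is added on its rim. At the rim, the LP thus performs a mean shift step.

### 2.4 Deformable Templates

The LP sees one random hull per site, and its trust regions depend on the same data. We now show that it nevertheless follows the expected hulls. The first step is an averaging statement that allows this dependence.

**Property 4.** *Let the site data $\omega_s$ be independent and identically distributed. Let $Y$ be a compact subset of a Euclidean space, and suppose $0\le h(\omega,y)\le M(\omega)$ with $\mathbb EM^2<\infty$. Suppose that, for each $y\in Y$, the function $h(\omega,\cdot)$ is almost surely continuous at $y$. Put $H(y)=\mathbb Eh(\omega,y)$. Every random field $y_s\in Y$ with $\mathbb E\,\mathrm{TV}(y)=o(n)$ satisfies*

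$$\mathbb E\Big|\sum_s\big(h(\omega_s,y_s)-H(y_s)\big)\Big|=o(n).$$

**Proof.** Fix $\eta>0$. By dominated convergence and compactness, we can cover $Y$ by balls $B(v_j,\delta_j)$, $1\le j\le J$, such that the oscillation $o_j(\omega)$ of $h$ on $Y\cap B(v_j,2\delta_j)$ has mean below $\eta$. Let $\delta=\min_j\delta_j$.

Order the sites by a depth-first traversal of a spanning tree. The total variation of $y$ along this order is at most $2\,\mathrm{TV}(y)$. Cut the order into blocks of $w$ consecutive sites. All but $2\,\mathrm{TV}(y)/\delta+1$ blocks are complete and have all their values $y_s$ in one of the doubled balls. The error on such a block is at most

$$\max_j\Big\{\sum_s o_j(\omega_s)+w\eta+\Big|\sum_s\big(h(\omega_s,v_j)-H(v_j)\big)\Big|\Big\},$$

where the sums run over the block. This bound does not involve $y$. By independence, its expectation is at most $2w\eta+CJ\sqrt w$.

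The other blocks contain $o(n)$ sites in expectation, so they contribute $o(n)$ by the Cauchy–Schwarz inequality. Divide by $n$, and let $n\to\infty$, then $w\to\infty$, and then $\eta\to0$. □

Given a rule and a displacement $t$, define the *limit regions* $B(z_i(t),R_i(t))$ by starting from the window and applying the rule to $\hat f$ at each stage. Let $z_s^i$, $R_s^i$, and $f_s^i$ be the actual centers, radii, and LP solutions at stage $i\ge0$.

**Proposition 3.** *Suppose that all $t_s$ lie in a fixed compact set $\mathcal K$, and that $t\in B(z_i(t),R_i(t))$ for all $t\in\mathcal K$ and $i<T$. In the large-template limit, for every $i\le T$,*

$$\frac1n\sum_s\mathbb E\Big(|z_s^i-z_i(t_s)|+|R_s^i-R_i(t_s)|\Big)\to0 . \tag{5}$$

*For $i<T$, the solutions $f_s^i$ approach $\hat f(z_i(t_s),R_i(t_s),t_s)$ in the same sense.*

**Proof.** We prove (5) by induction, together with

$$\lambda\,\mathbb E\big(\mathrm{TV}(z^i)+\mathrm{TV}(R^i)\big)=o(n). \tag{6}$$

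Both hold at $i=0$. Assume them at a stage $i<T$, and drop the superscript.

The functions $z_i$, $R_i$, and $g(t)=\hat f(z_i(t),R_i(t),t)$ are continuous on $\mathcal K$. Choose $r>0$ so that every segment $[z_i(t),t]$ has depth at least $4r$ in its limit region, and so that all actual radii are at least $4r$. Let $M_s$ be the bound in Property 1 for site $s$, this $r$, and $U=B(0,2)$.

Call a site *good* if its center and radius are within $\varepsilon_n$ of their limits. By (5), we can let $\varepsilon_n\to0$ so slowly that the expected number of other sites is $o(n)$.

*A competitor.* Fix $0<\eta<r$ and a Lipschitz function $\tilde g$ within $\eta$ of $g$ on $\mathcal K$. Let $a_s$ be the projection of $\tilde g(t_s)$ onto the closed ball with center $z_s$ and radius $R_s-2r$. This projection is Lipschitz in the point, the center, and the radius. Hence (2) and (6) give $\lambda\,\mathbb E\,\mathrm{TV}(a)=o(n)$.

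At all sites $\breve c_s(a_s)\le M_s$. For large $n$, we have $a_s=\tilde g(t_s)$ at good sites. The LP solution satisfies

$$\sum_s\breve c_s(f_s)+\lambda\,\mathrm{TV}(f)\le\sum_s\breve c_s(a_s)+\lambda\,\mathrm{TV}(a)+1 . \tag{7}$$

In particular, $\mathbb E\,\mathrm{TV}(f)=O(n/\lambda)=o(n)$.

*Averaging.* Fix $0<\theta<1$ and put $f_s^\theta=(1-\theta)f_s+\theta z_s$. This point has depth at least $4r\theta$, and convexity gives

$$\breve c_s(f_s^\theta)\le\breve c_s(f_s)+\theta M_s .$$

Apply Property 4 to the fields $(z_s,R_s,t_s,f_s^\theta)$ and $(z_s,R_s,t_s,a_s)$. For $h$, use the hull of the decoys in the ball together with the true candidate, whether or not that candidate is in the ball. Section 2.1 supplies the hypotheses. This hull equals $\breve c_s$ at good sites, and the other sites contribute $o(n)$ by Cauchy–Schwarz.

At a good site, write $\Phi_s=\Phi(z_s,R_s,t_s;\cdot)$, with minimizer $\hat f_s$. Then $|a_s-\hat f_s|\le\eta+o(1)$, so $\Phi_s(a_s)\le\Phi_s(\hat f_s)+C\eta+o(1)$. Thus (7) yields

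$$\mathbb E\sum_{s\text{ good}}\big(\Phi_s(f_s^\theta)-\Phi_s(\hat f_s)\big)+\lambda\,\mathbb E\,\mathrm{TV}(f)\le C(\theta+\eta)n+o(n), \tag{8}$$

where $C$ is independent of $\theta$ and $\eta$.

*Completing the induction.* Both terms on the left of (8) are nonnegative. Since $\theta$ and $\eta$ are arbitrary, $\lambda\,\mathbb E\,\mathrm{TV}(f)=o(n)$.

Fix $0<\delta<r$. By uniqueness and compactness, there is a $\gamma>0$ such that $\Phi_s\ge\Phi_s(\hat f_s)+\gamma$ on the sphere of radius $\delta$ around $\hat f_s$, at every good site. By convexity the same holds outside that sphere. The expected fraction of sites that are good and have $|f_s^\theta-\hat f_s|\ge\delta$ is therefore at most $C(\theta+\eta)/\gamma+o(1)$.

Letting $\theta,\eta\to0$ and then $\delta\to0$ gives

$$\frac1n\sum_s\mathbb E|f_s-g(t_s)|\to0 .$$

The rule is Lipschitz, so (5) and (6) hold at stage $i+1$. □

## 3 Stage Counts

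Propositions 2 and 3 show how little one LP achieves when $k$ is large. In the limit, its solution lies within $O(1/k)$ of the window center at almost all sites with $|t_s|\ge\varepsilon$. We now count the stages needed to reach the true match. Let $\mathrm{clip}(v,h)$ be the projection of $v$ onto the closed ball of radius $h$ around the origin.

### 3.1 Following the LP Solution

The *centered rule* is

$$z'=z+\mathrm{clip}(f-z,R/2),\qquad R'=R-|z'-z| .$$

Apart from the cap, it selects the largest ball centered at the LP solution that fits in the old region. It uses no knowledge of $k$ or $\Lambda$.

**Proposition 4.** *Fix $k\ge1$ and $u,\varepsilon\in(0,1)$. There is a $T$ such that, in the large-template limit with all $|t_s|\le u$, the centered rule satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_s\mathbb E|z_s^T-t_s|\le\varepsilon .$$

*For large $k$ we may take $T\le Ck$, where $C$ depends only on $d$, $\Lambda$, and $\varepsilon$.*

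**Proof.** Consider the limit regions, and put $\tau_i=|t-z_i(t)|$. By Proposition 1, both $\tau_i$ and $R_i$ decrease by exactly $\min\{x(R_i,\tau_i),R_i/2\}$. So $t$ keeps its depth $1-|t|$ and is never discarded.

The decrease is continuous and positive on the compact set

$$\{(R,\tau):\ \varepsilon\le\tau\le R-(1-u),\ R\le1\}.$$

Hence $\tau_T\le\varepsilon$ for some $T$ independent of $t$. For large $k$, (4) shows that the decrease on this set is at least a constant times $1/k$. Proposition 3 completes the proof. □

Call a rule *cautious* if $|z'-z|\le|f-z|$ always. The centered rule and concentric shrinking are both cautious. The inward shrinking of rectangles in [1] satisfies the same inequality when the LP solution serves as the anchor.

Say that a rule *reaches $t$ to accuracy $\varepsilon$ in $T$ stages* if its limit regions contain $t$ for all $i<T$ and $|z_T(t)-t|\le\varepsilon$. By Proposition 3, these regions then describe the actual algorithm on a translation by $t$.

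**Proposition 5.** *Fix $\varepsilon,\eta\in(0,1)$. There are $k_0$ and $u_0<1$ such that the following holds for $k\ge k_0$ and $u_0\le|t|<1$. Every cautious rule that reaches $t$ to accuracy $\varepsilon$ in $T$ stages has*

$$T\ge(1-\eta)(1-\varepsilon^d)\,\frac kd .$$

*The centered rule reaches it in at most $(1+\eta)(1-\varepsilon^d)\,k/d$ stages.*

**Proof.** The regions are nested, so the depth of $t$ cannot increase. As long as they contain $t$,

$$0<R_i-\tau_i\le1-|t| .$$

Fix a small $\beta>0$. By (4) and the uniform continuity of $P$, we can choose $k_0$ and $u_0$ so that the step $x_i=x(R_i,\tau_i)$ satisfies

$$1-\beta\le k\,\tau_i^{d-1}x_i\le1+\beta\qquad\text{whenever }\tau_i\ge\varepsilon .$$

This choice does not depend on the rule.

A cautious rule has $\tau_{i+1}\ge\tau_i-x_i$, so

$$\tau_i^d-\tau_{i+1}^d\le d\,\tau_i^{d-1}x_i\le(1+\beta)\,d/k .$$

Summing up to the first stage with $\tau_i\le\varepsilon$ gives

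$$T\ge\frac{k\,(|t|^d-\varepsilon^d)}{(1+\beta)\,d}.$$

For the centered rule and large $k$, the cap is inactive and $\tau_{i+1}=\tau_i-x_i$. Hence, while $\tau_i\ge\varepsilon$,

$$\tau_i^d-\tau_{i+1}^d\ge d(\tau_i-x_i)^{d-1}x_i\ge(1-2\beta)\,d/k .$$

Both bounds follow by taking $\beta$ small, $u_0$ close to $1$, and $k_0$ large. □

Equivalently, while the true match stays near the rim, one stage of the centered rule removes about a fraction $d/k$ of the original window volume.

### 3.2 Extrapolating the LP Solution

Proposition 1 shows that even a very short step has the correct direction. The *extrapolated rule* with gain $K$ uses this:

$$z'=z+\mathrm{clip}\big(K(f-z),R/4\big),\qquad R'=3R/4 .$$

Its regions are nested, and its radii are prescribed in advance.

**Proposition 6.** *Fix $k\ge1$ and $u,\delta\in(0,1)$, and put*

$$T=\Big\lceil\log_{4/3}\big(2(k/\delta)^{1/d}\big)\Big\rceil .$$

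*There is a $K_0$, depending on $d,\Lambda,k,u,\delta$, with the following property. Run $T$ stages with any fixed gain $K\ge K_0$, and select the cheapest candidate in each final trust region. In the large-template limit with all $|t_s|\le u$, the expected fraction of sites that select exactly their true candidate is at least $1-\delta-o(1)$.*

**Proof.** Put $\rho=(3/4)^T$ and $\mu=\min\{1-u,\rho/2\}$. The step $x(R,\tau)$ is continuous and positive on the compact set

$$\rho\le R\le1,\qquad R/4\le\tau\le R-\mu .$$

Choose $K_0$ so that $K_0\,x(R,\tau)\ge R/4$ there.

We claim that $t$ has depth at least $\mu$ in every limit region up to stage $T$. This holds initially. If $\tau\ge R/4$, the center moves exactly $R/4$ toward $t$, and the depth is unchanged. If $\tau<R/4$, then $t$ and $z'$ lie on the same ray from $z$, both within $R/4$ of $z$. So $|t-z'|\le R/4$, and the new depth is at least $R/2\ge\mu$. This proves the claim.

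By Proposition 3, the actual final region contains $t_s$ at all but $o(n)$ sites in expectation. Such a region lies inside the deterministic ball $B(t_s,2\rho)$. The expected number of decoys in this ball that are cheaper than the true candidate is

$$V(2\rho)^d\,\mathbb E\Lambda(c_s^*)=k(2\rho)^d\le\delta .$$

Markov's inequality completes the proof. □

**Example 2 (Image matching).** Let $d=2$ and $k=1000$. For a match near the edge of the window, the leading term in Proposition 5 is $500$ stages. Proposition 6 with $\delta=0.01$ uses $23$ stages. In the uniform-cost model of Section 1, a single relaxation needs at least $999$ shared statistics before the true match can be optimal on average.

## 4 Conclusion

In Poisson clutter and in the large-template limit, reconvexification in shrinking balls recovers displacement fields that the first LP leaves almost untouched. For a weak match near the edge of the window, the best cautious rule takes asymptotically $k/d$ stages under every cost law considered. Extrapolation reduces this to $O(\log k)$ without enlarging the LP.

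The analysis has three limits. It uses balls where [1] uses rectangles, because Proposition 1 relies on rotational symmetry. It steers the regions by the LP solution, and does not cover anchors obtained by consistent rounding. Finally, it lets the number of sites grow before $k$ does, and gives no finite-template rates. A large gain also amplifies fluctuations of the LP solution, so the number of sites needed for a given $k$ remains to be determined.
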